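# On the Dirty Paper Channel with Fast Fading Dirt: A Short Proof for Receiver-Known Fading with a Mass of at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa's pre-coding relies on the transmitter knowing the gain with which the interference is received. Rini and Shamai studied the Gaussian channel in which this gain is an i.i.d. fading process unknown to the transmitter. They approximated the capacity when the fading is known at the receiver, has zero mean and unit variance, and takes one value with probability at least one half. We give a short proof of this theorem, with two misprints corrected and with a gap no larger than theirs. The outer bound comes from one single-letter inequality, and the inner bound from one scalar modulo pre-coder. No typical fading sequences, superposition coding or power allocation are needed. The same two tools determine the capacity to within 1.84 bits for every receiver-known fading of finite variance that has such a mass. We also prove corrected forms of the other two approximate capacity results of that paper, which do not hold as printed.

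## I. Introduction

A transmitter that knows the state of a memoryless channel in advance faces the problem solved by Gel'fand and Pinsker (GP) [1]. For an additive Gaussian state and Gaussian noise, Costa [2] showed that the state causes no loss of rate. The picture changes when the state reaches the receiver through a gain that the transmitter does not know.

Khisti, Erez, Lapidoth and Wornell [3] derived outer bounds for the compound version of this problem by comparing the outputs of two receivers. Khina and Erez [4] studied modulo pre-coding with a receiver that adapts its scaling to the gain, and Avner et al. [5] applied lattice strategies to fading dirt. Rini and Shamai [6] obtained approximate capacity results for fast fading. We take as their main theorem [6, Th. IV.1], on receiver-known fading with a mass of at least one half, whose argument also underlies the two theorems that follow it.

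The converse in [6] pairs each typical fading sequence with a permutation of itself and counts symbols in the resulting entropies. The direct part superposes two codewords and optimizes their powers. The journal version [7, Th. III.3], which is the only other proof we know, retains both the typical sequences and the superposition.

In this paper we use the fact that, for a fixed input assignment, the GP rate is the average $\mathbb E f(A)$ of a function of a single fading value. Both bounds can then be proved value by value.

- For the outer bound, we pair each fading *value* with the most likely one. The hypothesis on the mass says that there is enough probability to do so. This replaces the whole argument on sequences with one line.
- For the inner bound, we take an auxiliary variable independent of the state. Then $f\ge0$, so unfavourable fading values never subtract from the rate. One codeword at full power suffices in every regime, and one of the two distribution-dependent terms in the gap of [6] disappears.

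Sec. II gives the model and the earlier results we draw on. Sec. III states the main theorem and its distribution-free counterpart. Sec. IV treats the other two approximate capacity results of [6], and Sec. V concludes. The proof of the main theorem is contained in Apps. A and B.

## II. Channel Model

The channel output is
$$Y_i=X_i+cA_iS_i+Z_i,\qquad i=1,\dots,n.$$
The sequences $S^n$, $Z^n$ and $A^n$ are i.i.d., independent of each other and of the message $W$. We have $S_i,Z_i\sim\mathcal N(0,1)$ and $\mathbb EA_i^2<\infty$. The input is a function of $(W,S^n)$ and satisfies $\mathbb EX_i^2\le P$. We take $P,c>0$, since the sign of $c$ is immaterial and the cases $P=0$ and $c=0$ are trivial.

We write $\mathcal C$ for the capacity with Receiver Channel Side Information (RCSI), that is, when the receiver observes $(Y^n,A^n)$. Logarithms are in base two, $x^+=\max\{x,0\}$, and $\mathbb E[\xi;A\ne m]$ stands for $\mathbb E[\xi\,1_{\{A\ne m\}}]$. We also set
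$$C_0=\tfrac12\log(1+P),\qquad \delta=\tfrac12\log\frac{\pi e}{6}<0.255 .$$

### A. Related Results

**The GP channel.** Call a pair $(U,X)$, jointly distributed with $S$, *admissible* if $\mathbb EX^2\le P$, $I(U;S)<\infty$, and $(U,X,S)$ is independent of $(A,Z)$. For such a pair let
$$Y_a=X+caS+Z,\qquad f(a)=I(U;Y_a)-I(U;S).$$

**Theorem 1. GP capacity formula ([1]; see [9, Ch. 7] for input costs and Gaussian channels).** *Without RCSI, the capacity is the supremum of $I(U;Y)-I(U;S)$ over admissible pairs. With RCSI, $Y$ is replaced by $(Y,A)$, so that*
$$\mathcal C=\sup\ \mathbb E f(A). \tag{1}$$

The main proof needs only the easy parts of this theorem. For the direct part our $U$ is independent of $S$, so the ordinary coding theorem applies to the memoryless channel $U\to(Y,A)$. For the converse, put $B_i=(Y_i,A_i)$ and $U_i=(W,B^{i-1},S_{i+1}^n)$. The chain rule gives
$$I(W,S_{i+1}^n;B^i)-I(W,S_i^n;B^{i-1})\le I(U_i;B_i)-I(U_i;S_i).$$
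The left sides sum to $I(W;B^n)$, and Fano's inequality completes the argument.

**Compound dirty paper channels.** The idea of subtracting two outputs, so as to cancel the input and expose the state, is taken from [3]. It is used at block level in [6], [7] and [8]. Rini and Shamai also tighten their bounds by reducing the state power [7, Lem. I.2]. Lemma 1 below is a single-letter form of these two ideas.

**Modulo pre-coding.** The pre-coder in Lemma 2 is that of Tomlinson [10] and Harashima and Miyakawa [11], with the scaling of Erez, Shamai and Zamir [12]. The receiver's estimate depends on the gain, as in [4]. Both lemmas are proved here in full.

## III. Receiver Side Information and a Mass of at Least One Half

**Theorem 2. Approximate capacity with a dominant fading value [6, Th. IV.1].** *Consider the channel with RCSI, $\mathbb EA=0$ and $\mathbb EA^2=1$. Suppose that $p=\Pr[A=m]\ge1/2$ for some $m$. Put $q=1-p$ and*
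$$G=\mathbb E\big[\log(A-m)^2;A\ne m\big],\qquad G'=\mathbb E\Big[\log\Big(1+\frac{(A-m)^2}{A^2}\Big);A\ne m\Big].$$
*Then*
$$\mathcal C\le R^{\rm OUT}=\begin{cases} C_0+1, & pc^2\le q,\\[2pt] \frac12\log(1+P+c^2)-\frac q2\log c^2+1-\frac G2, & q<pc^2\le q(1+P),\\[2pt] pC_0+\frac32-\frac G2, & pc^2>q(1+P),\end{cases} \tag{2}$$
*and*
$$R^{\rm OUT}-\mathcal C\ \le\ \frac52-\frac G2\ \le\ G'-G+3. \tag{3}$$

*Proof:* See App. B.

The last expression in (3) is the gap claimed in [6]. The assumption made there that $A$ is discrete is not needed.

**Remark 1. Two misprints.** In the printed statement of [6, Th. IV.1], the condition on the first line is reversed, and the second line reads $pC_0+\frac q2\log(Pc^2)+1-G/2$. Neither can be intended. For equiprobable $A=\pm1$ and $c^2=P\to\infty$, those two lines give $\frac12\log P+O(1)$ and $\frac34\log P+O(1)$, whereas $\mathcal C=\frac14\log P+O(1)$. In (2), the second line is the one derived in [6, App. B], and the first condition is the one stated in [7, Th. III.3].

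The theorem follows from two lemmas, neither of which involves the fading distribution. The first limits how well one assignment can serve several fading values at once.

**Lemma 1. Outer bound for several fading values.** *Let $(U,X)$ be admissible and let $t\in[0,c^2]$. There is a variable $V\sim\mathcal N(0,t)$, jointly distributed with $X$, with the following property. Put $v(a)=1+\mathbb E(X+aV)^2$. Then for all $M\ge1$ and all real $a_1,\dots,a_M$ with average $\bar a$,*
$$\sum_{k=1}^M\Big(\tfrac12\log v(a_k)-f(a_k)\Big)\ \ge\ \tfrac12\log\Big(1+t\sum_{k=1}^M(a_k-\bar a)^2\Big). \tag{4}$$
*In particular, $M=1$ and $t=0$ give $f(a)\le C_0$.*

**Lemma 2. Inner bound from one modulo pre-coder.** *For any real $m$, let*
$$r(a)=C_0-\tfrac12\log\Big(1+\frac{Pc^2(a-m)^2}{1+P+c^2a^2}\Big). \tag{5}$$
*There is an admissible pair with $f(a)\ge r(a)^+-\delta$ for every $a$.*

*Proof of the lemmas:* See App. A.

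The function $r$ is the value of $f$ under Costa's Gaussian assignment for the gain $m$, and it appears in [6]. It can be very negative, and the term $G'$ in [6] pays for this. Lemma 2 removes the negative part at the fixed price $\delta$.

The two lemmas also yield a gap that does not depend on the distribution at all.

**Theorem 3. A distribution-free gap.** *Consider the channel with RCSI. Let $A$ have any mean and finite variance, and suppose that $\Pr[A=m]=1-q\ge1/2$. With $r$ as in (5),*
$$\mathbb E[r(A)^+]-\delta\ \le\ \mathcal C\ \le\ \mathbb E[r(A)^+]+q\log 9 .$$
*The two bounds differ by less than $1.84$ bits per channel use.*

*Proof:* See App. C.

As an example, take the geometric law $\Pr[A=(j-1)/\sqrt2]=2^{-j-1}$, $j\ge0$, from [6, Lem. IV.2]. It has $m=-1/\sqrt2$ and a mass at zero, so $G'=\infty$ and the gap in [6] is infinite. The gap $5/2-G/2$ of Th. 2 is finite, and Th. 3 gives $1.84$ bits.

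## IV. Strong Fading and Fading Unknown at the Receiver

The other two approximate capacity results of [6] are false as printed, so we prove corrected forms. Nothing in Sec. III depends on them. We do not treat the outer bound for continuous fading in [6, Th. IV.4].

The printed outer bound for "strong fading" [6, Th. IV.3] tends to $-\infty$ as its parameter $\alpha$ tends to zero, although the hypothesis then only becomes weaker. We therefore use the spacing condition and the dependence on $\alpha$ found in its derivation [6, App. C].

**Theorem 4. Uniform fading on increasingly spaced points.** *Consider the channel with RCSI. Let $A$ be uniform on $a_1<\dots<a_M$, with $M\ge2$, $\mathbb EA=0$ and $\mathbb EA^2=1$. Put $D_i=\sum_{j\le i}(a_{j+1}-a_j)^2$. Suppose that, for some $\alpha>0$, we have $D_1\ge\alpha$ and $D_{i+1}\ge\alpha c^2D_i$ for $1\le i\le M-2$. Then for every $t\in(0,c^2]$,*
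$$\mathcal C\le\tfrac12\log(1+P+t)-\tfrac{M-1}{2M}\log(\alpha t)+\tfrac14 . \tag{6}$$
*If $c\ge1$, the bound at $t=\min\{c^2,1+P\}$ exceeds $\mathcal C$ by at most $\frac{M-1}{2M}\log\frac1\alpha+2.2$. If $c<1$, then $C_0-0.76\le\mathcal C\le C_0$.*

*Proof:* See App. D.

The choices $t=c^2$ and $t=(M-1)(1+P)$ imply the two cases of the final outer bound in [6, App. C], without the recursion used there. For $M\ge3$ the gap is not uniform in $c$, because the hypotheses force $(\alpha c^2)^{M-1}\le2Mc^2$.

Without RCSI, [6, Th. III.1] claims the bound (8) below with $1/2$ in place of $\kappa$. That constant is too small. The claimed gap also fails as $c\to0$, where the bound diverges. The argument in [6] is already short, and we only repair it.

**Theorem 5. Approximate capacity without RCSI.** *Let $A$ have unit variance and $h(A)=\frac12\log(2\pi e\alpha)$ with $\alpha\in(0,1]$. Put $\kappa=\frac12\log(2e^\gamma)\approx0.916$, where $\gamma$ is Euler's constant. The capacity $\mathcal C'$ without RCSI satisfies*
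$$0\le\mathcal C'-\tfrac12\log\Big(1+\frac P{1+c^2}\Big)\le\tfrac12\log\frac1\alpha+\kappa . \tag{7}$$
*In particular,*
$$\mathcal C'\le\tfrac12\log\frac{1+P+c^2}{\alpha c^2}+\kappa, \tag{8}$$
*and no smaller constant makes (8) true for all such $A$ and all $P,c$.*

*Proof:* See App. E.

## V. Conclusion

When the receiver knows the fading, the GP rate is linear in the fading distribution, so it is enough to compare fading values rather than fading sequences. If one value has probability at least one half, a two-point comparison and a scalar modulo pre-coder prove the theorem of Rini and Shamai. For fading of finite variance with such a value, they also determine the capacity to within 1.84 bits. Both lemmas remain valid without a dominant value, but we do not claim that they are then close to each other.

## Appendix

We repeatedly use the Gaussian bound $h(\xi)\le\frac12\log(2\pi e\,\mathbb E\xi^2)$.

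### A. Proofs of Lemmas 1 and 2

**• Lemma 1.** Split the state as $cS=T+V$, where $T\sim\mathcal N(0,c^2-t)$ and $V\sim\mathcal N(0,t)$ are independent. Draw the split from $S$ alone, so that $(U,X)-S-(T,V)$ is a Markov chain. With fresh independent standard Gaussians $Z_k$, put
$$\tilde U=(U,T),\qquad \tilde Y_k=X+a_kV+Z_k,\qquad \tilde Y=(\tilde Y_1,\dots,\tilde Y_M).$$
The pair $(U,\tilde Y_k+a_kT)$ has the law of $(U,Y_{a_k})$, and $T$ is independent of $V$. Hence
$$I(U;Y_{a_k})\le I(U;T)+I(\tilde U;\tilde Y_k),\qquad I(U;S)=I(U;T)+I(\tilde U;V),$$
and so $f(a_k)\le I(\tilde U;\tilde Y_k)-I(\tilde U;V)$. Sum over $k$, keep only one of the $M$ subtracted terms, and use subadditivity of entropy:
$$\begin{aligned}\sum_kf(a_k)&\le\sum_kh(\tilde Y_k)-h(\tilde Y|\tilde U)-I(\tilde U;V)\\ &=\sum_kh(\tilde Y_k)-h(\tilde Y|\tilde U,V)-I(V;\tilde U,\tilde Y)\\ &\le\sum_k\tfrac12\log v(a_k)-I(V;\tilde Y).\end{aligned}$$
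The last step uses the Gaussian bound and $h(\tilde Y|\tilde U,V)\ge h(\tilde Y|\tilde U,V,X)=\frac M2\log2\pi e$. These two bounds also show that all the entropies are finite.

Finally, let $D=\sum_k(a_k-\bar a)^2$. The input cancels in
$$\sum_k(a_k-\bar a)\tilde Y_k=DV+\sum_k(a_k-\bar a)Z_k,$$
and the last sum is $\mathcal N(0,D)$ and independent of $V$. Therefore $I(V;\tilde Y)\ge\frac12\log(1+tD)$. ∎

**• Lemma 2.** Let $L=\sqrt{12P}$ and $\lambda=P/(1+P)$, and let reduction mod $L$ take values in $J=[-L/2,L/2)$. Take $U$ uniform on $J$ and independent of $S$, and set
$$X=(U-\lambda cmS)\bmod L .$$
Given any value of $S$, the input $X$ is uniform on $J$. It is thus independent of $S$, with mean zero and variance $P$. Since $I(U;S)=0$, we have $f(a)=I(U;Y_a)\ge0$.

Let $\hat S$ be the linear least-squares estimate of $S$ from $Y_a$. Its mean square error is $(1+P)/(1+P+c^2a^2)$. Modulo $L$,
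$$U-\lambda Y_a+\lambda c(a-m)\hat S\ \equiv\ \xi:=\big[X-\lambda(X+Z)\big]-\lambda c(a-m)(S-\hat S).$$
The bracket has variance $\lambda$. It is uncorrelated with $S$ and with $X+Z$, hence also with $S-\hat S$. It follows that
$$\mathbb E\xi^2=\lambda\Big(1+\frac{Pc^2(a-m)^2}{1+P+c^2a^2}\Big)=P\,2^{-2r(a)} .$$
Given $Y_a$, the variables $U$ and $\xi\bmod L$ differ by a cyclic shift of $J$. Moreover $|\xi\bmod L|\le|\xi|$. Therefore
$$f(a)=\log L-h(\xi\bmod L\,|\,Y_a)\ge\tfrac12\log\frac{12P}{2\pi e\,\mathbb E\xi^2}=r(a)-\delta .$$
Together with $f(a)\ge0$, this proves the lemma. ∎

### B. Proof of Th. 2

Unit variance implies $q>0$. The claims that involve $G$ are void if $G=-\infty$, so we treat $G$ as finite.

**• Capacity outer bound.** The first line of (2) follows from $f\le C_0$. For the other two, fix an admissible pair and $t\in(0,c^2]$, and let $g(a)=\frac12\log v(a)-f(a)$. Lemma 1 with $M=1$ and $M=2$ gives
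$$g(m)\ge0,\qquad g(m)+g(a)\ge\tfrac12\log\frac{t(a-m)^2}{2}\quad(a\ne m).$$
Since $p\ge q$,
$$\mathbb Eg(A)=(p-q)g(m)+\mathbb E[g(m)+g(A);A\ne m]\ \ge\ \frac q2\log\frac t2+\frac G2 .$$
Since $\mathbb EA=0$ and $\mathbb EA^2=1$, we have $\mathbb Ev(A)\le1+P+t$. Jensen's inequality, (1) and $q\le1/2$ now give
$$\mathcal C\le\tfrac12\log(1+P+t)-\frac q2\log t-\frac G2+\frac14 . \tag{9}$$
Taking $t=c^2$ proves the second line of (2). In the third regime take $t=q(1+P)/p$. The first two terms of (9) then sum to $pC_0+\frac12h_2(p)$, where $h_2\le1$ is the binary entropy. This proves the third line.

**• Capacity inner bound.** By Cauchy–Schwarz, $m^2=(\mathbb E[A-m;A\neq m])^2\le q(1+m^2)$. Hence $m^2\le q/p\le1$ and $\mathbb E(A-m)^2\le2$.

We have $r(m)=C_0$ and $r(a)\ge C_0-\frac12\log(1+c^2(a-m)^2)$. Apply Lemma 2, and on the event $A\ne m$ use either $r^+\ge0$ or Jensen's inequality. This gives
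$$\mathcal C\ge\max\Big\{pC_0,\ C_0-\frac q2\log\Big(1+\frac{2c^2}q\Big)\Big\}-\delta . \tag{10}$$

**• Gap between inner and outer bound.** For $k\ge2$, the function $q\log(k/q)$ is increasing on $(0,1/2]$. Jensen's inequality thus gives $G\le q\log(2/q)\le1$. As $G'\ge0$, the second inequality in (3) follows. For the first, compare (2) with (10).

1. If $pc^2\le q$, then $c^2/q\le2$. The gap is at most $1+\frac14\log5+\delta<2\le\frac52-\frac G2$.
2. If $q<pc^2\le q(1+P)$, then $c^2\le1+P$ and $1+2c^2/q\le3c^2/q$. The gap is at most $\frac32+\frac q2\log\frac3q+\delta-\frac G2$, and $\frac q2\log\frac3q+\delta\le\frac14\log6+\delta<1$.
3. If $pc^2>q(1+P)$, the gap is at most $\frac32+\delta-\frac G2$. ∎

### C. Proof of Th. 3

The inner bound is Lemma 2. For the outer bound, fix an admissible pair and $a\ne m$, and put
$$Q=1+P,\qquad x=\frac{Q+c^2a^2}{c^2(a-m)^2},\qquad t=\frac{Qc^2}{Q+c^2m^2}\le c^2 .$$
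Then $v(a)\le2(Q+ta^2)$ and, since $tm^2\le Q$, also $v(m)\le4Q$. Lemma 1 with $M=2$ gives
$$f(m)+f(a)\le C_0+\tfrac12\log\frac{16(Q+c^2a^2+c^2m^2)}{c^2(a-m)^2}\le C_0+\tfrac12\log(48x+32),$$
where we used $m^2\le2a^2+2(a-m)^2$. We also have $f(m)+f(a)\le C_0+\frac12\log Q$, because $f\le C_0$. By (5), $2^{-2r(a)}\le1/Q+1/x$, and so
$$\min\{Q,48x+32\}\le\frac{49}{1/Q+1/x}+32\le81\cdot2^{2r(a)^+}.$$
Thus $f(m)+f(a)\le C_0+r(a)^++\log9$. Since $f(m)\le C_0=r(m)$, we conclude that
$$\mathbb Ef(A)=(1-2q)f(m)+\mathbb E[f(m)+f(A);A\ne m]\le\mathbb E[r(A)^+]+q\log9 .$$
The gap is at most $\log3+\delta<1.84$. ∎

### D. Proof of Th. 4

**• Capacity outer bound.** Apply Lemma 1 to all $M$ points, for which $\bar a=0$ and $\sum_k a_k^2=M$. Using $\mathbb Ev(A)\le1+P+t$ as before, we get
$$\mathcal C\le\tfrac12\log(1+P+t)-\tfrac1{2M}\log(1+Mt).$$
The spacing condition gives
$$(\alpha c^2)^{M-1}\le c^2D_{M-1}\le c^2(a_M-a_1)^2\le2Mc^2 .$$
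Since $t\le c^2$, it follows that $(\alpha t)^{M-1}\le2Mt$. Substituting this and using $1/(2M)\le1/4$ proves (6).

**• Capacity inner bound and gap.** Let $c\ge1$ and $t=\min\{c^2,1+P\}$. Some support point $m$ has $m^2\le1$, so $\mathbb E(A-m)^2\le2$. The derivation of (10) therefore applies with $p=1/M$ and $q=(M-1)/M\ge1/2$. Here $pC_0=C_0-\frac q2\log(1+P)$ and $1+2c^2/q\le5c^2$, so
$$\mathcal C\ge C_0-\frac q2\log(5t)-\delta .$$
The right side of (6) is at most $C_0+\frac34-\frac q2\log(\alpha t)$. The claimed gap follows from $\frac34+\frac12\log5+\delta<2.2$.

For $c<1$, Lemma 2 with $m=0$ and Jensen's inequality give $\mathcal C\ge C_0-\frac12-\delta$, while Lemma 1 gives $\mathcal C\le C_0$. ∎

### E. Proof of Th. 5

Let $\mu=\mathbb EA$. We use the standard integral $\mathbb E\ln S^2=-\gamma-\ln2$, that is, $\mathbb E\log|S|=-\kappa$. The term $\ln2$ is missing in [6, App. A].

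**• Capacity outer bound.** For any admissible pair,
$$I(U;Y)-I(U;S)\le I(U;Y|S)\le h(Y-c\mu S)-h(cAS+Z|S).$$
The first entropy is at most $\frac12\log2\pi e(1+P+c^2)$. For the second we use the entropy power inequality, $2^{2h(\xi+\eta)}\ge2^{2h(\xi)}+2^{2h(\eta)}$ for independent $\xi,\eta$ [9, Ch. 2], followed by the convexity of $u\mapsto\log(1+e^u)$:
$$h(cAS+Z|S)-h(Z)\ge\tfrac12\mathbb E\log(1+\alpha c^2S^2)\ge\tfrac12\log(1+\alpha c^22^{-2\kappa})\ge\tfrac12\log\big(\alpha(1+c^2)\big)-\kappa .$$
This proves the upper bound in (7), and (8) follows.

**• Capacity inner bound.** As in [2] and [6], take $X\sim\mathcal N(0,P)$ independent of $S$, and $U=X+\beta c\mu S$ with $\beta=P/(1+P+c^2)$. Then $\mathbb E(U-\beta Y)^2=\beta(1+c^2)$, so
$$\mathcal C'\ge h(U|S)-h(U|Y)\ge h(X)-h(U-\beta Y)\ge\tfrac12\log\Big(1+\frac P{1+c^2}\Big).$$

**• Sharpness of the constant in (8).** Let $A=\pm e^\Gamma$, where the sign is fair and independent of $\Gamma\sim\mathcal N(-w,w)$. Then $A$ has zero mean, unit variance and finite entropy. The sign of $AS$ is independent of $(S,\Gamma)$, so
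$$\varepsilon_w:=I(S;AS)=I(\ln|S|;\ln|S|+\Gamma)\le\tfrac12\log\Big(1+\frac{\operatorname{Var}\ln|S|}{w}\Big).$$
Also $h(AS)=h(AS|S)+\varepsilon_w=h(A)-\kappa+\varepsilon_w$. Choosing $U=X\sim\mathcal N(0,P)$ independent of $S$ gives
$$\mathcal C'\ge\tfrac12\log\frac{2\pi eP}{c^2}-h(AS+Z/c).$$
As $c\to\infty$, the variable $AS+Z/c$ converges to $AS$ in law and in second moment. Lower semicontinuity of the relative entropy with respect to $\mathcal N(0,1)$ then gives $\limsup h(AS+Z/c)\le h(AS)$. With $P=c^4$ we obtain
$$\liminf_{c\to\infty}\Big(\mathcal C'-\tfrac12\log\frac{1+P+c^2}{\alpha c^2}\Big)\ge\kappa-\varepsilon_w .$$
Since $\varepsilon_w\to0$ as $w\to\infty$, the constant $\kappa$ cannot be lowered. ∎
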